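# BOUNDS ON THE SIZE OF THE AUXILIARY CLASS IN UNIFORM CONVERGENCE OF PROBABILITY MEASURES ON CONVEX SETS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $P$ be the uniform distribution on the unit cube of $R^d$, $d\ge2$. We ask how many expectations a probability must share with $P$ before it is forced to lie within a small $\epsilon$ of $P$ on every convex set. Whatever bounded functions are used, at least $c\epsilon^{-(3d+1)/4}$ are needed, and at least $c\epsilon^{-(d+1)/2}$ are needed for half-spaces. Both exponents exceed those available from discrepancy theory. If a fraction $\eta\le\epsilon/2$ of $P$ may be contaminated arbitrarily, at least $c\eta\epsilon^{-d-1}$ functions are needed. For $d\ge4$ and $\eta\ge\epsilon\log\log(1/\epsilon)/\log(1/\epsilon)$ we construct a collection of this order, which is therefore exact in that range. The exact order for $\eta=0$ is not determined.

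*Key words and phrases:* Pólya class, bracketing, convex sets, cylinder sets, isotropic discrepancy, gross error model, Kolmogorov width.

## 0. Foreword

Bickel and Millar (1992) call $\mathbf F$ a Pólya class for $P$ when convergence of expectations on an auxiliary class $\mathbf F^*$ forces uniform convergence on $\mathbf F$. They show that bracketing suffices, and their examples include convex sets and cylinder sets. Such a theorem is stronger the smaller $\mathbf F^*$ is. Our subject is how small $\mathbf F^*$ can be at a given accuracy.

Throughout, $X=[0,1]^d$ with $d\ge2$, and $P$ is uniform on $X$. Let $\mathbf P_\eta$ consist of the mixtures $(1-\eta)P+\eta P_1$, where $P_1$ is any probability on $X$. Let $\mathbf F^*$ be a finite collection of bounded Borel functions, called *tests*. We say that $\mathbf F^*$ *controls* $\mathbf F$ at $(\epsilon,\eta)$ if, for every $P'\in\mathbf P_\eta$ and every probability $Q$ on $X$,

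$$\int g\,dQ=\int g\,dP'\quad\text{for all }g\in\mathbf F^* \tag{0.1}$$

implies

$$\sup_{f\in\mathbf F}\Big|\int f\,dQ-\int f\,dP'\Big|\le\epsilon. \tag{0.2}$$

Let $N(\epsilon,\eta;\mathbf F)$ be the least size of such a collection. The case $\eta=0$ concerns $P$ alone.

Identify sets with their indicators on $X$. Write $\mathbf H$ for the half-spaces and $\mathbf C$ for the convex Borel sets. For small $\epsilon$ we prove

$$N(\epsilon,0;\mathbf H)\ge c\epsilon^{-(d+1)/2},\qquad N(\epsilon,0;\mathbf C)\ge c\epsilon^{-(3d+1)/4}. \tag{0.3}$$

We also prove that, for every class with $\mathbf H\subset\mathbf F\subset\mathbf C$,

$$c\,\eta\,\epsilon^{-d-1}\le N(\epsilon,\eta;\mathbf F)\le C\,\eta\,\epsilon^{-d-1}, \tag{0.4}$$

provided that

$$d\ge4,\qquad \epsilon\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\le\eta\le\frac\epsilon2. \tag{0.5}$$

In this range the number of tests is thus proportional to the amount of contamination. The lower bound in (0.4) holds for all $d\ge2$ and $\eta\le\epsilon/2$.

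Section 1 describes earlier work. Section 2 gives general criteria, Section 3 contains the construction, and Section 4 applies both to convex sets and cylinder sets.

## 1. Background

We write $Pf=\int f\,dP$, $\langle f,g\rangle=P(fg)$ and $e(u)=\exp(2\pi iu)$. The norms $\|f\|_1$ and $\|f\|_2$ of a function refer to $P$. Positive constants $c,C,C_1,\dots$ depend only on $d$, as does the meaning of "small $\epsilon$".

### A. Historical results

(A.1) **Upper bounds.** On the line, the argument of Pólya (1920) uses about $1/\epsilon$ tests. Uniformity over convex sets is due to Ranga Rao (1962). For our $P$, the cells of a grid of mesh $c\epsilon$ control $\mathbf C$. So do the trigonometric polynomials of degree $C/\epsilon$ in the Erdős–Turán inequality of Colzani, Gigante and Travaglini (2011). Both methods use of order $\epsilon^{-d}$ tests.

(A.2) **Lower bounds from discrepancy.** Any $N$ expectations of $P$ are matched by a probability with $N+1$ atoms. Through this fact the discrepancy estimates of Schmidt (1975) and Alexander (1990) lead to the exponents $(d+1)/2$ for $\mathbf C$ and $2d/(d+1)$ for $\mathbf H$. We know of no better earlier bounds for arbitrary tests. This route can give no more, because those estimates are sharp up to logarithms (Stute (1977), Beck (1988), Matoušek (1995)).

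(A.3) **Widths.** Control implies approximation by the span of the tests. The $L_2$ widths of half-spaces (Siegel and Xu (2024)) lead to the bound $c(\eta/\epsilon^2)^d$, which agrees with (0.4) only when $\eta$ is of order $\epsilon$. Malykhin (2026) showed that a good $L_1$ approximation of $n$ bounded orthonormal functions needs dimension $c\sqrt n$. The proof of (0.3) has a square root of the same origin. For convex sets it also needs a volume estimate of the kind found by Heck, Reis and Rothvoss (2022).

(A.4) **Non-rigidity of Fourier matrices.** Following Alman and Williams (2017) and Dvir and Liu (2020), Sinai (2026) and Malykhin (2026) showed that $n$ characters can be approximated in $L_1$ in dimension $o(n)$ and $n^{1-a}$, $a>0$, respectively. From these works we take the factorization of the Fourier transform over coprime moduli. The upper bound in (0.4) requires in addition a one-sided approximation whose largest error is, up to a constant, the factor saved in dimension. We obtain it by letting several cubes share one space of tests, through an equidistant code.

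### B. Statistical interpretation

(B.1) **The Glivenko–Cantelli theorem.** For $d\ge3$, a sample of size $\epsilon^{-(d+1)/2}$, up to logarithms, brings the empirical measure within $\epsilon$ of $P$ on $\mathbf C$ (Stute (1977)). By (0.3), guaranteeing that accuracy from a fixed list of expectations takes more expectations than observations, by a power of $1/\epsilon$.

(B.2) **Gross errors.** The set $\mathbf P_\eta$ is the gross error neighborhood of robust statistics (Huber (1981)). Control means that, if the true law lies in $\mathbf P_\eta$, every law fitted to its $\mathbf F^*$-moments is within $\epsilon$ of it on $\mathbf F$.

## 2. Conditions for $\mathbf F^*$ to Control $\mathbf F$

In this section $V$ is the linear span of $\mathbf F^*$ and the constants.

(i) *Bracketing.* A *bracket* for $f$ in $V$ is a pair $l,u\in V$ with $l\le f\le u$ everywhere. Its *width* is the integral of $u-l$, and its *height* is $\sup(u-l)$. The following is the usual sandwiching argument; compare Gollakota, Klivans and Kothari (2022).

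**Proposition 2.1.** *If every $f\in\mathbf F$ has a bracket in $V$ with $P(u-l)+\eta\sup(u-l)\le\epsilon$, then $\mathbf F^*$ controls $\mathbf F$ at $(\epsilon,\eta)$.*

**Proof.** Under (0.1), both $Qf$ and $P'f$ lie in $[P'l,P'u]$, an interval of length at most $\epsilon$. ∎

(ii) *Necessary conditions.*

**Proposition 2.2.** *Let $\mathbf F^*$ control $\mathbf F$ at $(\epsilon,\eta)$, where $\eta\le1/2$, and let $f\in\mathbf F$.*

(a) *There is $v\in V$ with $\|f-v\|_1\le\epsilon$.*

(b) *If $|\psi|\le1$ and the orthogonal projection $r$ of $\psi$ on $V$ has $\|r\|_2^2\le\eta$, then $|\langle\psi-r,f\rangle|\le4\epsilon$.*

**Proof.** (a) Let $|g|\le1$ and $g\perp V$. Taking $P'=P$ and $dQ=(1+g)dP$ gives $|\langle g,f\rangle|\le\epsilon$. Apply the Hahn–Banach theorem.

(b) Let $P'$ have density $1-\|r\|_2^2+r^2$. This is at least $1-\eta$, so $P'\in\mathbf P_\eta$. It is also at least $1/2+r^2\ge|\psi-r|/4$. Hence $dQ=dP'+\frac14(\psi-r)dP$ is a probability satisfying (0.1). ∎

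(iii) *Subspaces of $L_1$.* We use two known theorems.

- Lewis (1978): for each $N$-dimensional $W\subset L_1(P)$ there are a basis $v_1,\dots,v_N$ and a probability density $\rho$ such that
$$\sum_iv_i^2=N\rho^2,\qquad\int_{\rho>0}v_iv_j\,\rho^{-1}dP=\delta_{ij}. \tag{2.1}$$
- Vaaler (1979): each $n$-dimensional central section of a cube $[-1,1]^m$ has volume at least $2^n$.

The next lemma is a form of the section estimate of Heck, Reis and Rothvoss (2022). We prove it by volume sampling, as in Dereziński, Warmuth and Hsu (2022).

**Lemma 2.1.** *Let $W$ consist of simple functions and let (2.1) hold. Let $\ell_1,\dots,\ell_n$ be linear functionals on $W$ with $\sum_{i,j}\ell_j(v_i)^2\le n\sigma^2$, where $\sigma>0$. Then there is $s\in[-1,1]^n$ with $\sum|s_j|\ge n/4$ and*

$$\Big|\sum_js_j\ell_j(v)\Big|\le2\sigma\sqrt N\,\|v\|_1\quad\text{for all }v\in W.$$

**Proof.** Under the law $\rho\,dP$, the vector $y=(v_i/\rho)_{i\le N}$ takes finitely many values and satisfies $|y|^2=N$ and $Eyy^T=I$. Let $Y$ have as rows $2N$ independent copies of $y$, and put $G=Y^TY$.

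The Cauchy–Binet formula gives $E\det G=(2N)!/N!$. For a unit vector $a$, the number $a^T\mathrm{adj}(G)a$ is the corresponding determinant for the projection of $y$ on $a^\perp$. Its mean is therefore $(2N)!/(N+1)!$. Let $E^*$ denote expectation after weighting by $\det G/E\det G$. Then, as quadratic forms,

$$E^*G^{-1}\le I/(N+1). \tag{2.2}$$

Each row keeps its law under $E^*$. Indeed, if $G=G'+y_1y_1^T$, then $\det G=\det G'+y_1^T\mathrm{adj}(G')y_1$. As above, $E\,\mathrm{adj}(G')$ is a multiple of $I$. Since $|y_1|^2=N$, the mean of $\det G$ given $y_1$ is constant.

Let $B$ be the $N\times n$ matrix $(\ell_j(v_i))$. When $\det G>0$, define

$$A=\sigma^{-1}\sqrt N\,YG^{-1}B,\qquad S_Y=\{s\in[-1,1]^n:As\in[-1,1]^{2N}\}.$$

By (2.2), $E^*\mathrm{tr}(A^TA)\le n$. The map $s\mapsto(s,As)$ carries $S_Y$ onto a central section of a cube, so

$$\mathrm{vol}(S_Y)^{1/n}\ge2\det(I+A^TA)^{-1/(2n)}\ge2\big(1+\mathrm{tr}(A^TA)/n\big)^{-1/2}.$$

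By the Brunn–Minkowski and Jensen inequalities, the finite Minkowski average $E^*S_Y$ has volume at least $2^{n/2}$. The set $\{\sum|s_j|\le n/4\}$ has volume $(n/2)^n/n!\le(e/2)^n<2^{n/2}$. So there are points $s_Y\in S_Y$ whose average $s=E^*s_Y$ has $\sum|s_j|\ge n/4$.

Finally, let $v=\sum a_iv_i$. Then

$$|a^TBs_Y|=|(Ya)^TYG^{-1}Bs_Y|\le\sigma N^{-1/2}\sum_{i=1}^{2N}|(Ya)_i|.$$

Each $|(Ya)_i|$ has $E^*$-mean $\|v\|_1$, and averaging completes the proof. ∎

## 3. Brackets Shared among Several Cubes

In this section $d\ge4$. We consider functions on $K$ disjoint copies, called *sheets*, of the torus $T^d=R^d/Z^d$ or of $X$. Widths are summed over the sheets. The aim is to serve all $K$ sheets with a space of the dimension that a grid would need for one.

**Lemma 3.1.** *There is $C_1$ such that the following holds. Let $K\ge2$ be a power of two, let $L\ge1$, and let $\lambda\ge(KL)^{C_1K}$ be an integer. Then there is a space $V$ of continuous real functions on $\{1,\dots,K\}\times T^d$, of dimension at most $C\lambda^d$, with this property.*

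*Suppose $f$ vanishes off one sheet, and on that sheet is a real trigonometric polynomial with frequencies in the shell $\lambda/2<|\xi|\le\lambda$. Suppose that, for some line $\Lambda$ through the origin,*

$$|\hat f(\xi)|\le\lambda^{-1}\big(1+\mathrm{dist}(\xi,\Lambda)\big)^{-3d}. \tag{3.1}$$

*Then $f$ has a bracket in $V$ of width at most $CK/(L\lambda)$ and height at most $CL$.*

**Proof.** *Step 1. The moduli.* Put $q=(L\lambda)^{4/(dK)}$, so that $q\ge(KL)^{4C_1/d}$. Gaps between primes near $x$ are $O(x^{2/3})$ (Ingham (1937)). Thus, for large $C_1$, we have $q\ge3L$, and the interval $[q,q(1+1/K)]$ contains distinct odd primes $q_1,\dots,q_{K-1}$. Because $d\ge4$,

$$q_1\cdots q_{K-1}\le3q^{K-1}\le3L\lambda/q\le\lambda.$$

Choose a power of two $q_0$ such that $D=q_0q_1\cdots q_{K-1}$ lies in $(4\lambda,8\lambda]$.

For $1\le i\le K$ and $1\le r<K$, let $c_{ir}\in\{0,1\}$ be the inner product modulo 2 of the binary expansions of $i-1$ and $r$. If $i\ne j$, then $c_{ir}\ne c_{jr}$ for exactly $K/2$ values of $r$. Let $D_{ij}$ be the product of the corresponding $q_r$. Then $q^{K/2}\le D_{ij}\le2q^{K/2}$, and so

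$$L\lambda\le D_{ij}^{d/2}\le CL\lambda. \tag{3.2}$$

*Step 2. Exceptional frequencies.* For $t\ge1$, at most $C\lambda t^{d-1}$ lattice points of the shell lie within $t$ of a given line. Put $\beta=\lambda^{1/(2d)}$. Call a lattice point $\xi$ of the shell *exceptional* if, for some $i\ne j$, the line through $0$ and $\xi$ passes within $5\beta$ of a point $\zeta\in D_{ij}Z^d$ with $0<|\zeta|\le2\lambda$.

Such a $\xi$ lies within $5\beta\lambda/|\zeta|$ of the line through $0$ and $\zeta$. For fixed $i,j$ we have $\sum_\zeta|\zeta|^{1-d}\le C\lambda D_{ij}^{-d}\le C/\lambda$. The number of exceptional frequencies is therefore at most

$$CK^2\beta^{d-1}\lambda^{d-1}\le CK^2\lambda^{d-1/2}\le C\lambda^d/K.$$

They do not depend on $f$. Put their sines and cosines, on each sheet separately, into $V$. We may then assume that $\hat f$ vanishes at exceptional frequencies.

Let $\xi,\xi'$ be points of the shell within $\beta$ of $\Lambda$. Their projections on $\Lambda$ have lengths in $[\lambda/4,\lambda]$. Hence $\xi'$, and with it $\xi'-\xi$, is within $5\beta$ of the line through $0$ and $\xi$. It follows that a residue class modulo $D_{ij}$ contains at most one frequency of $f$ within $\beta$ of $\Lambda$.

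By (3.1), the frequencies farther than $\beta$ from $\Lambda$ contribute at most $C\beta^{-2d}=C/\lambda$ to $\sum|\hat f(\xi)|$. Thus, for every $\xi_0$ and all $i\ne j$,

$$\sum_\xi|\hat f(\xi)|\le C,\qquad\sum_{\xi\equiv\xi_0\ (\mathrm{mod}\ D_{ij})}|\hat f(\xi)|\le C/\lambda. \tag{3.3}$$

*Step 3. Brackets on a finite group.* Write $Z_D=Z/DZ$, and identify $Z_D^d$ with $\prod_{r\ge0}Z_{q_r}^d$ by the Chinese remainder theorem. Its characters factor as

$$\gamma_\xi(x)=e(\xi\cdot x/D)=\prod_{r\ge0}e(b_r\,\xi\cdot x/q_r),$$

with $b_r$ prime to $q_r$. Let $F_r$ be the unitary operator acting on the $r$th factor with kernel $q_r^{-d/2}e(b_r\,x\cdot y/q_r)$. These operators commute. The operator $F_r^{\pm1}$ replaces the $r$th factor of $\gamma_\xi$ by $q_r^{d/2}\,1\{x\equiv\mp\xi\bmod q_r\}$.

Put $U_j=\prod_{r\ge1}F_r^{c_{jr}}$. For $j\ne i$, the function $|U_jU_i^{-1}\gamma_\xi|$ is $D_{ij}^{d/2}$ times the indicator of a residue class modulo $D_{ij}$. That class and the class of $\xi$ determine each other.

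Let $f$ live on sheet $i$, and put $f_D(x)=f(x/D)$. Define $m_i=0$ and, for $j\ne i$,

$$m_j=\sum_\xi|\hat f(\xi)|\,|U_jU_i^{-1}\gamma_\xi|.$$

For $j\neq i$ this function has period $D_{ij}$ in each coordinate and dominates $|U_jU_i^{-1}f_D|$. By (3.2) and (3.3),

$$D^{-d}\sum_xm_j(x)\le\frac C{L\lambda},\qquad\max_xm_j(x)\le CL. \tag{3.4}$$

The tuple $m=(m_j)$ lies in a space $V_1$, independent of $f$ and $i$, of dimension at most $K^2\max D_{ij}^d\le C\lambda^3$.

Now let

$$V_0=\{(\mathrm{Re}\,U_1g,\dots,\mathrm{Re}\,U_Kg):g\text{ a complex function on }Z_D^d\}.$$

Its dimension is at most $2D^d$. The choice $g=U_i^{-1}f_D$ gives $v\in V_0$ with $v_i=f_D$ and $|v_j|\le m_j$ for $j\ne i$.

*Step 4. Return to the torus.* Let $\Psi$ be the product de la Vallée Poussin kernel, with $\hat\Psi=1$ on $[-\lambda,\lambda]^d$ and $\hat\Psi=0$ off $[-2\lambda,2\lambda]^d$. On $[-\frac12,\frac12]^d$ it satisfies $|\Psi(y)|\le C\prod_a\lambda(1+\lambda|y_a|)^{-2}$. On each sheet put

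$$\mathcal Ig(y)=D^{-d}\sum_{x\in Z_D^d}g(x)\Psi(y-x/D),$$

and define $\mathcal I^+$ in the same way with $|\Psi|$.

Since $D>4\lambda$, we have $\mathcal If_D=f$. Hence $\mathcal Iv\pm\mathcal I^+m$ bracket $f$. The operator $\mathcal I^+$ increases means and maxima of nonnegative functions by at most a constant factor, so (3.4) gives the stated width and height. Adding $\mathcal IV_0+\mathcal I^+V_1$ to $V$ completes the proof. ∎

**Proposition 3.1.** *Let $K=8^S$ with $S\ge1$ an integer, and let $M\ge K^{C_2K}$ be a power of two, where $C_2=2C_1+1$. There is a space of continuous functions on $\{1,\dots,K\}\times X$, of dimension at most $CM^d$ and containing the indicators of the sheets, in which every open or closed half-space on any one sheet has a bracket of width at most $C/M$ and height at most $CK$.*

**Proof.** By complementation it suffices to find upper brackets for closed half-spaces. Identify $X$ by a similarity with the cube $X_0=[\frac14,\frac34]^d\subset T^d$. Let $H=\{\nu\cdot x\le b\}$ with $|\nu|=1$. We may suppose that $\partial H$ meets $X_0$.

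By Selberg's theorem (Montgomery (1994), Chapter 1), there is a trigonometric polynomial $\phi$ of period one and degree at most $M$ that majorizes the indicator of $[-\frac14,0]$ and has integral $\frac14+\frac1{M+1}$. Consequently $|\hat\phi(j)|\le C/(1+|j|)$. Summing the excess over $M+1$ equally spaced points shows that it is everywhere at most 2.

Fix a smooth $w$, supported in $(0,1)^d$ and equal to 1 on $X_0$, and put

$$f(x)=w(x)\,\phi\big((\nu\cdot x-b)/(4d)\big).$$

On $X_0$ we have $0\le f-1_H\le2$, and the integral of $f-1_H$ there is at most $C/M$. It remains to bracket $f$.

We have $|\hat f(\xi)|\le\sum_{|j|\le M}|\hat\phi(j)|\,|\hat w(\xi-j\nu/(4d))|$, and $\hat w$ decays faster than any power. Also $1+|\xi|\le(1+|j|)(1+|\xi-j\nu/(4d)|)$. Therefore

$$|\hat f(\xi)|\le C(1+|\xi|)^{-1}\big(1+\mathrm{dist}(\xi,[-M,M]\nu)\big)^{-3d}. \tag{3.5}$$

The part of $f$ with $|\xi|>2M$ is bounded by $C/M$, so it is bracketed by constants on its sheet. All trigonometric polynomials with $|\xi|\le2M/2^S$, on all sheets, are put into the space. They cost at most $CKM^d2^{-Sd}\le CM^d$ dimensions.

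For $0\le s<S$ set

$$\lambda_s=2M/2^s,\qquad K_s=K/8^s,\qquad L_s=K/2^s.$$

Divide the sheets into $8^s$ groups of $K_s$, and apply Lemma 3.1 to each group with these parameters. This is allowed because $\lambda_s\ge M/K\ge K^{2C_1K}$. By (3.5), the part of $f$ with $\lambda_s/2<|\xi|\le\lambda_s$ satisfies (3.1) up to a constant factor.

Level $s$ contributes at most $CM^d2^{-(d-3)s}$ to the dimension, $C2^{-s}/M$ to the width and $CK2^{-s}$ to the height. Sum over $s$ and restrict to $X_0$. ∎

## 4. Applications

**Example 4.1.** *Convex sets in Euclidean space.*

**Theorem 4.1.** *If $\epsilon$ is small and (0.5) holds, then $N(\epsilon,\eta;\mathbf C)\le C\eta\epsilon^{-d-1}$.*

**Proof.** *Step 1. Reduction to monotone sets.* For a convex $A\subset R^d$ and a coordinate vector $\mathbf e$,

$$1_A=1_{A+[0,\infty)\mathbf e}+1_{A+(-\infty,0]\mathbf e}-1_{A+R\mathbf e},$$

as one checks on each line parallel to $\mathbf e$. Doing this in every coordinate writes $1_A$ as a signed sum of $3^d$ indicators of convex sets, each stable under addition of some orthant.

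Brackets can be added and subtracted, and we may use the sum of $2^d$ reflected copies of one space. So it suffices to treat convex sets $A\ne\emptyset,R^d$ with $A+[0,\infty)^d=A$.

Let $\mathbf 1=(1,\dots,1)$ and $\varphi(x)=\inf\{s:x+s\mathbf 1\in A\}$. This function is finite, convex and 1-Lipschitz for the maximum norm. Moreover

$$\varphi(x+s\mathbf 1)=\varphi(x)-s,\qquad\{\varphi<0\}\subset A\subset\{\varphi\le0\}. \tag{4.1}$$

*Step 2. Local half-spaces.* Partition $X$ into $M^d$ cubes of side $h=1/M$. They fall into at most $dM^{d-1}$ rows in the direction $\mathbf 1$. Call a cube *cut* if it meets both $A$ and its complement. On a cut cube $|\varphi|\le h$, so each row contains at most three cut cubes.

Define

$$\Delta(x)=\sum_{i=1}^d\big[\varphi(x+dh\,\mathbf e_i)+\varphi(x-dh\,\mathbf e_i)-2\varphi(x)\big]\ge0.$$

In a cut cube $B$, choose $x_B$ at which $\Delta$ is at most its mean over $B$. Let $a_B\le\varphi$ be an affine function that agrees with $\varphi$ at $x_B$. The cube lies in the convex hull of the points $x_B\pm dh\,\mathbf e_i$, so $0\le\varphi-a_B\le\Delta(x_B)$ on $B$. Hence, within $B$,

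$$\{a_B<-\Delta(x_B)\}\subset A\subset\{a_B\le0\}. \tag{4.2}$$

By (4.1), $\nabla a_B\cdot\mathbf 1=-1$. So the part of $B$ between these two half-spaces has volume at most $Ch^{d-1}\Delta(x_B)\le Ch^{-1}\int_B\Delta$.

A second difference of step $r$ of a 1-Lipschitz function has integral at most $2r^2$ over any interval. Thus $\int_{[0,4]^d}\Delta\le Ch^2$. The translates of $X\cap\{|\varphi|\le h\}$ by $3jh\mathbf 1$, $0\le j<M$, are disjoint subsets of $[0,4]^d$, and $\Delta$ is invariant under these translations. So the integral of $\Delta$ over the cut cubes is at most $Ch^3$. The gaps in (4.2) therefore have total volume at most $Ch^2$.

*Step 3. Assembly.* Let $K$ and $M$ be as in Proposition 3.1. Split each row into at most $2M/K$ groups of at most $K$ cubes. Regard the cubes of a group as sheets, discarding any unused sheets, and take the direct sum over groups of the spaces of Proposition 3.1.

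For an upper bracket of $1_A$, add the indicators of the cubes contained in $A$ to the upper brackets of the outer half-spaces in (4.2). For a lower bracket, use instead the lower brackets of the inner half-spaces. The width is at most $Ch^2+CM^{d-1}h^d/M$. The height is at most $CK$, since each group contains at most three cut cubes.

By Step 1, there is therefore a single space in which every convex set has a bracket, with

$$\text{dimension}\le C_3M^{2d}/K,\qquad\text{width}\le C_3M^{-2},\qquad\text{height}\le C_3K, \tag{4.3}$$

where $C_3\ge1$.

*Step 4. Choice of parameters.* Let $M$ be the least power of two with $C_3M^{-2}\le\epsilon/2$, and put $c_1=1/(2\max(C_2,C_3))$.

If $c_1\epsilon/\eta\ge8$, let $K$ be the largest power of 8 not exceeding $c_1\epsilon/\eta$. By (0.5), $C_2K\log K\le\frac12\log(1/\epsilon)\le\log M$, so (4.3) applies. Also $\eta C_3K\le\epsilon/2$. Proposition 2.1 now gives $N(\epsilon,\eta;\mathbf C)\le C\epsilon^{-d}/K\le C\eta\epsilon^{-d-1}$.

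Otherwise $\eta>c_1\epsilon/8$, and we use the cells of a grid of mesh $c\epsilon$. By Steps 1 and 2, the cells cut by a convex set have total volume at most $\epsilon/2$. Unions of cells give brackets of height at most 1, so Proposition 2.1 applies with $C\epsilon^{-d}\le C\eta\epsilon^{-d-1}$ tests. ∎

**Example 4.2.** *Cylinder sets.* For $1\le p\le d$, let $\mathbf C_p$ consist of the sets $\{x\in X:Tx\in A\}$, where $T:R^d\to R^p$ is linear and $A$ is a convex Borel set. This is the Euclidean counterpart of Example 4.3 of Bickel and Millar. Note that $\mathbf H\subset\mathbf C_1$ and $\mathbf C_d=\mathbf C$.

**Theorem 4.2.** *Let $d\ge2$ and $1\le p\le d$. For small $\epsilon$ and $0\le\eta\le\epsilon/2$,*

$$N(\epsilon,\eta;\mathbf C_p)\ge c\max\{\eta\,\epsilon^{-d-1},\ \epsilon^{-(2d+p+1)/4}\}.$$

*The bound with $p=1$ also holds for $\mathbf H$.*

Together, Theorems 4.1 and 4.2 give (0.3) and (0.4).

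**Proof.** Let $\mathbf F^*$ control the class in question, and let $V$ be the span of $\mathbf F^*$ and the constants. Put

$$k=d-1,\qquad\theta=2^{-k},\qquad\delta=16^{d+1}\epsilon,$$

and assume $d\delta\le1/4$. Write $x=(z,t)$ with $z\in[0,1]^k$, and let $z'$ denote the first $p-1$ coordinates of $z$.

*Step 1. A family of sets.* Fix a smooth $\omega:R^{p-1}\to[0,1]$, supported in the open unit cube and equal to 1 on $[\frac14,\frac34]^{p-1}$. Let $m=\lfloor c\delta^{-1/2}\rfloor$, and let $j$ range over the $n=m^{p-1}$ points of $\{0,\dots,m-1\}^{p-1}$. For a set $J$ of these points put

$$\omega_J(z)=\sum_{j\in J}\omega(mz'-j),\qquad\varphi_0(z)=\tfrac12-|z'|^2/(8d).$$

For small $c$, every $\varphi_0+\delta\omega_J$ is concave. Let $I_j$ be the set of $z$ with $mz'-j\in[\frac14,\frac34]^{p-1}$ and all other coordinates in $[0,\frac12]$. The $I_j$ are disjoint, each of volume $\theta/n$. When $p=1$, these definitions mean $n=1$, $\omega=1$ and $\varphi_0=\frac12$.

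Choose $(a,b)\in R^k\times R$ uniformly from $[0,1/(32d)]^d$, and put $\Phi(z)=\varphi_0(z)+a\cdot z+b$. Each set $\{t<\Phi+\delta\omega_J\}$ belongs to $\mathbf C_p$, with $Tx=(z',t-a\cdot z)$. It is a half-space when $p=1$. Thus

$$f_J=1\{0\le t-\Phi(z)<\delta\omega_J(z)\}$$

is a difference of two members of the class, and $Pf_J\le\delta$.

Define

$$\chi=\theta\sum_{i=0}^k(-1)^i\binom ki1_{[i,i+1)},\qquad\psi_j(z,t)=1_{I_j}(z)\,\chi\Big(\frac{t-\Phi(z)}\delta\Big).$$

The $\psi_j$ are bounded by 1 and have disjoint supports in $X$. With $T_j=\{z\in I_j,\ 0\le t-\Phi(z)<\delta\}$ we have

$$P(T_j)=\theta\delta/n,\qquad f_J\psi_j=\theta\,1_{T_j}\,1\{j\in J\}. \tag{4.4}$$

*Step 2. A Bessel inequality.* We claim that, for every fixed $g\in L_2(P)$,

$$E\sum_j\langle\psi_j,g\rangle^2\le C\delta^{d+1}\|g\|_2^2,\qquad E\Big\langle\sum_j\psi_j,g\Big\rangle^2\le C\delta^{d+1}\|g\|_2^2. \tag{4.5}$$

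This is the standard Plancherel computation for the Radon transform. Extend $g$ by zero. For a Borel set $I\subset[0,1]^k$ put $g_I(z,t)=1_I(z)g(z,t+\varphi_0(z))$ and

$$G_I(a,b)=\iint g_I(z,t)\,\chi\big((t-a\cdot z-b)/\delta\big)\,dz\,dt.$$

The Fourier transform of $G_I$ in $b$ is $\delta\hat\chi(-\delta\tau)\,\hat g_I(-\tau a,\tau)$. Also $|\hat\chi(u)|^2\le|\sin\pi u|^{2k}\le(\pi|u|)^k$. Plancherel's theorem and the substitution $\zeta=-\tau a$ give

$$\int_{R^d}G_I^2\,da\,db=\iint\delta^2|\hat\chi(\delta\tau)|^2|\tau|^{-k}|\hat g_I(\zeta,\tau)|^2\,d\zeta\,d\tau\le\pi^k\delta^{d+1}\int_{I\times[0,1]}g^2.$$

Taking $I=I_j$ and summing proves the first inequality in (4.5). Taking $I=\bigcup I_j$ proves the second.

*Step 3. The bound involving $\eta$.* Let $J$ contain all $n$ indices, let $\psi=\sum_j\psi_j$, and let $r$ be the orthogonal projection of $\psi$ on $V$. If $\|r\|_2^2\le\eta$, then (4.4) gives

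$$\langle\psi-r,f_J\rangle\ge\theta^2\delta-\sqrt{\eta\delta}\ge(256-16)\,4^k\epsilon>8\epsilon.$$

This contradicts Proposition 2.2(b). So $\|r\|_2^2>\eta$ for every $(a,b)$.

On the other hand, (4.5) applied to an orthonormal basis of $V$ gives $E\|r\|_2^2\le C\delta^{d+1}\dim V$. Therefore

$$\dim V\ge c\eta\epsilon^{-d-1}. \tag{4.6}$$

*Step 4. A choice of $(a,b)$.* Take a finite partition of $X$ so fine that conditional expectation moves each $v\in V$ by at most $\epsilon\|v\|_1/2$ in $L_1$. Let $W$ be the image of $V$, and let $N=\dim W\le\dim V$. By Proposition 2.2(a), each member of the class is within $2\epsilon$ of $W$ in $L_1$. So each $f_J$ is within $4\epsilon$ of $W$.

Let $v_i$ and $\rho$ be as in (2.1). Put $\Gamma=1536d/\theta$ and $\Omega=\{\rho\le\Gamma\}$. Then $P(\Omega^c)\le1/\Gamma$ and $\|v_i1_\Omega\|_2^2\le\Gamma$. Averaging over $b$ shows that a fixed point lies in $\bigcup T_j$ with probability at most $32d\delta$. By (4.5) and Markov's inequality, we can therefore fix $(a,b)$ so that

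$$P\Big(\bigcup_jT_j\setminus\Omega\Big)\le\frac{96d\delta}\Gamma=\frac{\theta\delta}{16},\qquad\sum_{i,j}\langle\psi_j,v_i1_\Omega\rangle^2\le C\delta^{d+1}N. \tag{4.7}$$

*Step 5. The bound free of $\eta$.* Apply Lemma 2.1 with $\ell_j(v)=\langle\psi_j,v1_\Omega\rangle$ and $\sigma^2=C\delta^{d+1}N/n$. After a change of sign if necessary, the resulting vector $s$ satisfies $\sum_{j\in J}s_j\ge n/8$ for $J=\{j:s_j>0\}$.

Put $\psi=1_\Omega\sum_js_j\psi_j$, so that $|\psi|\le1$. By (4.4) and (4.7),

$$\langle\psi,f_J\rangle=\theta\sum_{j\in J}s_jP(T_j\cap\Omega)\ge\theta\Big(\frac{\theta\delta}8-\frac{\theta\delta}{16}\Big)=\frac{\theta^2\delta}{16}.$$

Choose $v\in W$ with $\|f_J-v\|_1\le4\epsilon\le\theta^2\delta/32$. Then $\|v\|_1\le2\delta$, and Lemma 2.1 yields

$$\theta^2\delta/32\le\langle\psi,v\rangle\le4\sigma\sqrt N\,\delta.$$

Hence $N^2\ge cn\delta^{-d-1}$. Since $n\ge c\delta^{-(p-1)/2}$,

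$$\dim V\ge N\ge c\epsilon^{-(2d+p+1)/4}. \tag{4.8}$$

For small $\epsilon$ this makes $\dim V\ge2$, so $\mathbf F^*$ has at least $\frac12\dim V$ members. The theorem follows from (4.6) and (4.8). ∎

**Remark 4.1.** Both theorems hold in the sequential form used for Pólya classes. In that form, $P_ng\to P'g$ for all $g\in\mathbf F^*$ is required to imply $\limsup_n\sup_{\mathbf F}|P_nf-P'f|\le\epsilon$. The lower bounds follow by taking constant sequences. The upper bound follows because our brackets lie in a bounded subset of a finite-dimensional space.

**Remark 4.2.** Suppose the half-spaces have brackets in $V$ of width at most $\epsilon$ and height at most $K$, where $K\ge1$. Then $V$ controls $\mathbf H$ at $(2\epsilon,\epsilon/K)$, so $\dim V\ge c\epsilon^{-d}/K$. Thus no uniformly bounded system of brackets, and in particular no system of unions of cells, improves on the grid by more than a constant factor. The same argument shows that the height in (4.3) is of the least possible order.

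**Remark 4.3.** Two cases are not settled here. For $d=2,3$, our lower bound is matched, by the grid, only when $\eta$ is of order $\epsilon$. The restriction $d\ge4$ arises in Step 1 of Lemma 3.1, where the primes must fit into one modulus. For $\eta=0$ a gap remains: when $d\ge4$, our results place $N(\epsilon,0;\mathbf C)$ between $c\epsilon^{-(3d+1)/4}$ and $C\epsilon^{-d}\log\log(1/\epsilon)/\log(1/\epsilon)$.

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10**, 115-136.

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. *Proc. 49th ACM Symp. Theory of Computing*, 641-652.

Beck, J. (1988). On the discrepancy of convex plane sets. *Monatsh. Math.* **105**, 91-106.

Bickel, P. J. and Millar, P. W. (1992). Uniform convergence of probability measures on classes of functions. *Statist. Sinica* **2**, 1-15.

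Colzani, L., Gigante, G. and Travaglini, G. (2011). Trigonometric approximation and a general form of the Erdős Turán inequality. *Trans. Amer. Math. Soc.* **363**, 1101-1123.

Dereziński, M., Warmuth, M. K. and Hsu, D. (2022). Unbiased estimators for random design regression. *J. Mach. Learn. Res.* **23**.

Dvir, Z. and Liu, A. (2020). Fourier and circulant matrices are not rigid. *Theory Comput.* **16**.

Gollakota, A., Klivans, A. R. and Kothari, P. K. (2022). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. arXiv:2211.13312.

Heck, L., Reis, V. and Rothvoss, T. (2022). The vector balancing constant for zonotopes. arXiv:2210.16460.

Huber, P. J. (1981). *Robust Statistics.* John Wiley, New York.

Ingham, A. E. (1937). On the difference between consecutive primes. *Quart. J. Math. Oxford* **8**, 255-266.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Math.* **63**, 207-212.

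Malykhin, Yu. (2026). Low-dimensional approximation of uniformly bounded orthonormal systems. arXiv:2609.37790.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13**, 593-601.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* Amer. Math. Soc., Providence.

Pólya, G. (1920). Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. *Math. Z.* **8**, 171-181.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33**, 659-680.

Schmidt, W. M. (1975). Irregularities of distribution IX. *Acta Arith.* **27**, 385-396.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24**, 481-537.

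Sinai, A. (2026). Nonrigidity of the trigonometric system in $L_p$ for $1\le p<2$. arXiv:2608.12170.

Stute, W. (1977). Convergence rates for the isotrope discrepancy. *Ann. Probab.* **5**, 707-723.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* **83**, 543-553.
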